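# Large deviations of sums of random fields under Cramér's condition

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60F10, 60G60, 60B12.

*Key words and phrases.* Large deviations, sums of random fields, Cramér's condition, metric entropy, majorizing measure, type of a Banach space.

**Abstract**

We find the upper limit of $n^{-1}\ln P_n$, where $P_n$ is the probability that the supremum of the mean of $n$ independent samples of a centered random field reaches a fixed positive level. Only integrability of the supremum and the uniform law of large numbers are assumed. The rate is the minimum of the one-point Cramér transforms, each cut off at a local exponent of the supremum of one sample. The ordinary limit need not exist. Consider continuous fields on a compact space whose metric dominates the Bernstein norm of the increments. For these, the one-point distributions always give the rate if and only if the space satisfies the majorizing measure condition. In a separable Banach space, under Cramér's condition, boundedly many summands and the one-point distributions always determine $P_n$, up to a small shift of the level and exponentially negligible errors, if and only if the space has type $p>1$.

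## 1. Introduction

When the mean of a random field is estimated from independent samples, as in Monte Carlo methods and in the theory of empirical processes, one needs to know how fast the probability of a given uniform error decreases. This paper determines the rate of decrease when the field may have only some of its exponential moments.

Let $\xi_1,\xi_2,\dots$ be independent samples of a centered random field $\xi(t)$, $t\in T$. We take $T$ countable, and replace a continuous field on a compact metric space by its restriction to a countable dense set. Denote $\|\xi\|=\sup_t|\xi(t)|$ and

$$X_n(t)=\sum_{i=1}^n\xi_i(t),\qquad P_n(y)=P\Big\{\sup_{t\in T}X_n(t)\ge ny\Big\},\quad y>0. \tag{1.1}$$

Two-sided deviations are included by passing to the field $\pm\xi(t)$ on $T\times\{\pm1\}$.

Kurbanmuradov and Sabelfeld [10] obtained exponential bounds for these probabilities under Bernstein's condition and the assumption

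$$\int_0^1H_1(\epsilon)\,d\epsilon<\infty . \tag{1.2}$$

Here $H_1$ is the metric entropy of $T$ in the pseudometric

$$\rho_1(s,t)=\sup_{k\ge2}\big(2E|\xi(s)-\xi(t)|^k/k!\big)^{1/k}.$$

They showed that for moderate deviations ($y\to0$, $ny^2\to\infty$) the logarithmic asymptotics is that of a single point of largest variance. They preferred (1.2), which involves only two-point distributions, to assumptions on the supremum such as *Cramér's condition*

$$E\exp\{\lambda\|\xi\|\}<\infty\quad\text{for some }\lambda>0. \tag{1.3}$$

For moderate deviations, however, (1.3) and the central limit theorem give the same asymptotics [11]. This raises two questions. Is there a zone in which the supremum of a single sample does enter the logarithmic asymptotics? If so, is (1.2) exactly the entropy condition that keeps it out? We answer both for fixed $y$.

The classical theory does not settle these questions. In a separable Banach space the large deviation upper bound holds for compact sets without moment assumptions [4]. It holds for all closed sets if (1.3) is true for every $\lambda$ [8], or under the compactness condition of de Acosta [1]. For empirical processes, Wu [17] and Arcones [2] characterized the large deviation principle with compact level sets. Arcones's criterion requires exponential moments of arbitrarily high order for the oscillation of $\xi$ on small $L_1$-balls. Entropy conditions for exponential tightness are given in [14].

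These results concern fields for which the principle holds, and (1.3) does not guarantee this. Léonard and Najim [13] treat the case of finitely many exponential moments, but in a weak topology, which does not control the supremum. Gantert, Prochno and Tuchel [9] study deviations caused by several large summands for finite-dimensional stretched-exponential vectors. To our knowledge, the rate of (1.1) under (1.3) alone has not been identified.

To describe the results, put $G_k(t,x)=P\{X_k(t)\ge x\}$ and

$$q_{n,m}(y)=E\sup_{t\in T}G_{n-m}\big(t,\,ny-X_m(t)\big),\qquad 0\le m<n. \tag{1.4}$$

This is the best probability of a deviation at a point which must be chosen after seeing only $m$ samples. The remaining samples enter through their one-point distributions. Since (1.4) is the expected supremum of the conditional probabilities of the events $\{X_n(t)\ge ny\}$, we have

$$q_{n,0}(y)\le q_{n,1}(y)\le\dots\le P_n(y).$$

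In Section 2 we compute $\limsup n^{-1}\ln P_n(y)$ for every field with integrable supremum that obeys the uniform law of large numbers. At all but countably many levels, $m=1$ already gives this upper limit. Section 3 contains an explicit example. Section 4 characterizes the compact metric spaces on which one-point distributions suffice for all continuous fields with dominated increments, and shows that (1.2) is sharp for this purpose. Section 5 characterizes the Banach spaces in which, under (1.3), a bounded $m$ suffices along the whole sequence of $n$.

## 2. Cramér's theorem for sums of random fields

We recall the scalar result ([7], Lemma 2.2.5 and Corollary 2.2.19).

**Cramér's theorem.** If $\eta_1,\eta_2,\dots$ are independent samples of a centered random variable $\eta$, then for each $y>0$

$$\lim_{n\to\infty}\frac1n\ln P\Big\{\sum_{i=1}^n\eta_i\ge ny\Big\}=-\sup_{\lambda\ge0}\big(\lambda y-\ln Ee^{\lambda\eta}\big). \tag{2.1}$$

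Throughout this section we assume

$$E\|\xi\|<\infty,\qquad E\|X_n\|=o(n). \tag{2.2}$$

By the law of large numbers in separable Banach spaces [12], the first condition implies the second for continuous fields on a compact metric space.

Let $d(s,t)=E|\xi(s)-\xi(t)|$, and let $\bar T$ be the closure of $\{\xi(t):t\in T\}$ in $L_1$. We keep the notation $\xi(t)$ for $t\in\bar T$, and realize the samples on the product probability space. Each $\xi(t)$ is an almost sure limit of variables $\xi(t_k)$ with $t_k\in T$. Hence $X_n(t)\le\sup_TX_n$ almost surely. For $t\in\bar T$ put

$$\Lambda_t(\lambda)=\ln Ee^{\lambda\xi(t)},\qquad \Lambda_t^*(y)=\sup_{\lambda\ge0}(\lambda y-\Lambda_t(\lambda)),\qquad J(y)=\inf_{t\in\bar T}\Lambda_t^*(y).$$

We say that the *one-point formula* holds at $y$ if $n^{-1}\ln P_n(y)\to-J(y)$.

Let $U(t,\delta)=\{s\in T:d(s,t)<\delta\}$ and $\zeta_{t,\delta}=\sup_{s\in U(t,\delta)}\xi(s)$. The *local exponent* of the field at $t$ is

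$$\gamma(t)=\sup\{\lambda\ge0:\ Ee^{\lambda\zeta_{t,\delta}}<\infty\text{ for some }\delta>0\}
=\sup_{\delta>0}\liminf_{r\to\infty}\frac{-\ln P\{\zeta_{t,\delta}>r\}}r. \tag{2.3}$$

Denote by $\bar\gamma(t)$ the last expression with $\limsup$ in place of $\liminf$. Finally, define

$$I_t(y)=\sup_{0\le\lambda<\gamma(t)}\big(\lambda y-\Lambda_t(\lambda)\big),\qquad I(y)=\inf_{t\in\bar T}I_t(y), \tag{2.4}$$

where $I_t=0$ if $\gamma(t)=0$. Clearly $I\le J$.

**Theorem 1.** Let $\xi$ be a centered field satisfying (2.2), and let $y>0$. Then the infimum in (2.4) is attained, and:

(i) $\displaystyle\limsup_{n\to\infty}n^{-1}\ln P_n(y)=-I(y)$;

(ii) the upper limit is a limit if some minimizing point $t$ satisfies $I_t(y)=\Lambda_t^*(y)$ or $\bar\gamma(t)=\gamma(t)$;

(iii) if $I$ is right-continuous at $y$, then (i) also holds with $q_{n,1}(y)$ in place of $P_n(y)$.

**Corollary 1.** Under (2.2), the one-point formula holds at $y$ if and only if $I(y)=J(y)$. If, in addition, (1.3) holds and $\xi$ is not identically zero, then it holds for all sufficiently small $y>0$.

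**Remark 1.** Thus $I(y)$ is the supremum of the constants $c\ge0$ for which a bound $P_n(y)\le Ce^{-cn}$ holds for all $n$. The upper limit in (i) cannot in general be replaced by a limit; see Theorem 2.

**Remark 2.** For continuous fields, the upper bound in (i) is a localization argument of the kind used by Bahadur [3] for likelihood ratios. The theorem shows that this bound is exact, and that continuity is not needed.

### Proof of Theorem 1

We need a consequence of Bousquet's inequality [6].

**Bousquet's inequality.** Let $W$ be the supremum, over a countable set, of a sum of $n$ independent samples of a centered field. Suppose the field is bounded in modulus by $b$ and has variances at most $v$. Then for $x>0$

$$P\{W\ge EW+x\}\le\exp\Big\{-\frac x{2b}\ln\Big(1+\frac{bx}{nv+2bEW}\Big)\Big\}. \tag{2.5}$$

Below, $\nu_i$ denote independent random signs. We use the symmetrization and contraction inequalities of [12], Chapters 4 and 6. In particular,

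$$E\Big\|\sum_{i=1}^n\nu_i\xi_i\Big\|\le2E\|X_n\|=o(n). \tag{2.6}$$

**Lemma 1.** The set $\bar T$ is compact. The functions $\gamma(t)$ and $I_t(y)$ are lower semicontinuous in $t$, and

$$\min_{t\in\bar T}\gamma(t)=\gamma_*\equiv\sup\Big\{\lambda\ge0:\ E\exp\{\lambda\sup_T\xi\}<\infty\Big\}. \tag{2.7}$$

**Proof.** Let $d_n(s,t)=n^{-1}\sum_{i\le n}|\xi_i(s)-\xi_i(t)|$. Symmetrization and contraction give

$$E\sup_{s,t\in T}|d_n(s,t)-d(s,t)|\le16\,E\|X_n\|/n\to0.$$

For a fixed sample, $T$ is totally bounded in $d_n$, since it is represented by a bounded subset of $R^n$. Hence $T$ is totally bounded in $d$, and $\bar T$ is compact.

Let $\lambda<\gamma(t)$. Choose $\lambda'>\lambda$ and $\delta$ with $Ee^{\lambda'\zeta_{t,\delta}}<\infty$. If $d(s,t)<\delta/2$, then $\gamma(s)\ge\lambda'$ and $\xi(s)\le\zeta_{t,\delta}$ almost surely. By dominated convergence, $\Lambda_s(\lambda)\to\Lambda_t(\lambda)$ as $s\to t$. This proves both semicontinuity assertions.

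Obviously $\gamma(t)\ge\gamma_*$. If $\lambda<\min\gamma$, then $T$ is covered by finitely many sets $U(t,\delta)$ with $Ee^{\lambda\zeta_{t,\delta}}<\infty$, so $\lambda\le\gamma_*$. The lemma is proved.

*The upper bound.* Let $0<c<I(y)$. By compactness, it suffices to find for each $t\in\bar T$ a $\delta>0$ such that

$$P\Big\{\sup_{s\in U(t,\delta)}X_n(s)\ge ny\Big\}\le2e^{-cn}\quad\text{for all large }n. \tag{2.8}$$

Choose $0<\lambda<\gamma(t)$ and $\epsilon>0$ with $\lambda(y-\epsilon)-\Lambda_t(\lambda)>c$. Choose $\delta_0$ such that $\zeta=\zeta_{t,\delta_0}$ satisfies $Ee^{\lambda\zeta}<\infty$. Put

$$\eta=\xi(t)1_{\{\|\xi\|\le R\}}+\zeta\,1_{\{\|\xi\|>R\}},\qquad \Delta(s)=(\xi(s)-\xi(t))1_{\{\|\xi\|\le R\}}.$$

Then $\xi(s)\le\eta+\Delta(s)$ for $s\in U(t,\delta_0)$. Since $\eta\le\zeta$, we have $\ln Ee^{\lambda\eta}\to\Lambda_t(\lambda)$ as $R\to\infty$. We may therefore fix $R$ so that the exponential Chebyshev inequality gives

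$$P\Big\{\sum_{i=1}^n\eta_i\ge n(y-\epsilon)\Big\}\le e^{-cn}. \tag{2.9}$$

Let $\delta\le\min(\delta_0,\epsilon/4)$. For $s\in U(t,\delta)$ we have

$$|\Delta(s)|\le2R,\qquad E|\Delta(s)|\le\delta,\qquad E\Delta^2(s)\le2R\delta.$$

Let $W$ be the supremum over this set of $\sum_i(\Delta_i(s)-E\Delta(s))$. Symmetrization, contraction and (2.6) give $EW\le8E\|X_n\|=o(n)$. Apply (2.5) with $b=4R$, $v=2R\delta$ and $x=n\epsilon/2$. For large $n$ we obtain

$$P\Big\{\sup_{s\in U(t,\delta)}\sum_{i=1}^n\Delta_i(s)\ge n\epsilon\Big\}\le\exp\Big\{-\frac{n\epsilon}{16R}\ln\Big(1+\frac{2\epsilon}{3\delta}\Big)\Big\}.$$

If $\delta$ is small enough, the right-hand side is at most $e^{-cn}$. Together with (2.9), this gives (2.8).

*The lower bound.* Let $t$ minimize $I_t(y)$. If $I_t(y)=\Lambda^*_t(y)$, then (2.1), applied to $\xi(t)$, gives $\liminf n^{-1}\ln P_n(y)\ge-I(y)$.

Suppose now that $I_t(y)<\Lambda_t^*(y)$, and write $\gamma=\gamma(t)$. The function $g(\lambda)=\lambda y-\Lambda_t(\lambda)$ is concave and left-continuous. Hence $\gamma<\infty$, and $g(\lambda')>I_t(y)\ge g(\gamma)$ for some $\lambda'>\gamma$. It follows that $I_t(y)=g(\gamma)$. It also follows that the right derivative of $\Lambda_t$ at $\gamma$,

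$$z=E\big[\xi(t)e^{\gamma\xi(t)-\Lambda_t(\gamma)}\big],$$

is finite and smaller than $y$. With $h=\gamma z-\Lambda_t(\gamma)\ge0$ we have

$$I_t(y)=h+\gamma(y-z). \tag{2.10}$$

We show that $h$ is the cost of shifting the mean to $z$, and that one sample supplies the remainder at the cost $\gamma(y-z)$.

Fix $\epsilon>0$. Let $Q$ be the probability measure whose density $f$ is proportional to $e^{\gamma\xi(t)}1_{\{\|\xi\|\le R\}}$. For large $R$,

$$E_Q\xi(t)>z-\epsilon,\qquad E_Q\ln f<h+\epsilon.$$

Since $f$ is bounded, there is a $\delta>0$ such that $E_Q\xi(s)>z-2\epsilon$ for all $s\in U(t,\delta)$. Under $Q$, the variables $\xi(s)$ and $\ln f$ are bounded uniformly in $s$. By Chebyshev's inequality, the event

$$X_k(s)\ge k(z-3\epsilon),\qquad \sum_{i=1}^k\ln f(\omega_i)\le k(h+2\epsilon)$$

has $Q^{\otimes k}$-probability at least $1/2$ for $k\ge k_0$, where $k_0$ does not depend on $s$. Returning to $P$, we get

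$$G_k\big(s,k(z-3\epsilon)\big)\ge\tfrac12e^{-k(h+2\epsilon)},\qquad s\in U(t,\delta),\ k\ge k_0. \tag{2.11}$$

By (2.3), there are arbitrarily large $r$ with

$$P\{\zeta_{t,\delta}>r\}\ge e^{-(\gamma+\epsilon)r}. \tag{2.12}$$

For such an $r$ put $a=y-z+4\epsilon$ and $n=\lfloor r/a\rfloor$. If the first sample belongs to the event in (2.12), then $\xi_1(s)>na$ for some $s\in U(t,\delta)$. For large $n$ this implies $ny-\xi_1(s)\le(n-1)(z-3\epsilon)$. Thus, by (2.11),

$$q_{n,1}(y)\ge\tfrac12\exp\{-(\gamma+\epsilon)(n+1)a-n(h+2\epsilon)\}. \tag{2.13}$$

Letting $r\to\infty$ and then $\epsilon\to0$, and using (2.10), we obtain (i).

If $\bar\gamma(t)=\gamma(t)$, then (2.12) holds for all large $r$. Hence (2.13) holds for all large $n$, which proves (ii).

To prove (iii), let $y'>y$ and let $t$ minimize $I_t(y')$. If $I_t(y')<\Lambda_t^*(y')$, apply (2.13) at the level $y'$. Otherwise, take $t_k\in T$ with $\xi(t_k)\to\xi(t)$ almost surely. By Fatou's lemma,

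$$P\{X_n(t)\ge ny'\}\le\liminf_kG_n(t_k,ny)\le q_{n,0}(y),$$

and (2.1) applies. In both cases $\limsup n^{-1}\ln q_{n,1}(y)\ge-I(y')$. Letting $y'\downarrow y$ completes the proof.

**Proof of Corollary 1.** By (2.1), we always have $\liminf n^{-1}\ln P_n(y)\ge-J(y)$. The first assertion therefore follows from (i).

Assume (1.3), so that $\gamma_*>0$. Put $\sigma_t^2=E\xi^2(t)$ and $\sigma^2=\max_{\bar T}\sigma_t^2>0$. As $\lambda\to0$, uniformly in $t$,

$$\Lambda_t(\lambda)=\sigma_t^2\lambda^2/2+O(\lambda^3),\qquad\Lambda_t'(\lambda)=\sigma_t^2\lambda+O(\lambda^2).$$

A point of largest variance gives $I(y)\le y^2/(2\sigma^2)+O(y^3)$.

Take $\lambda=2y/\sigma^2$, which is less than $\gamma_*$ for small $y$. If $\Lambda_t'(\lambda)<y$, then $\sigma_t^2\le\sigma^2/2+O(y)$, and so

$$I_t(y)\ge\lambda y-\Lambda_t(\lambda)\ge y^2/\sigma^2+O(y^3).$$

For small $y$ such a point is not a minimizer. Hence at a minimizer the supremum defining $\Lambda_t^*(y)$ is attained in $[0,\lambda]$, and $I(y)=J(y)$.

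## 3. Random fields with identical one-point distributions

If all the variables $\xi(t)$ have the same distribution, then (2.7) makes the rate explicit.

**Corollary 2.** Assume (2.2) and $\gamma_*>0$, and suppose that $\Lambda_t=\Lambda$ does not depend on $t\in\bar T$. Then for $y>0$

$$\limsup_{n\to\infty}\frac1n\ln P_n(y)=-\sup_{0\le\lambda<\gamma_*}\big(\lambda y-\Lambda(\lambda)\big). \tag{3.1}$$

In particular, if $\Lambda$ is finite at some point beyond $\gamma_*$, the rate is the Cramér transform up to the level $\Lambda'(\gamma_*)$ and is linear afterwards.

**Example.** Let $Z_1,Z_2,\dots$ be independent and uniform in the unit disc. Put $\xi(w)=-\ln|w-Z|$ for $|w|=1$. This field is centered and continuous, and $E\|\xi\|<\infty$.

Expand $(1-Z)^{-\lambda/2}$ in powers of $Z$ and use $E|Z|^{2k}=1/(k+1)$. Gauss's summation formula gives

$$e^{\Lambda(\lambda)}={}_2F_1(\lambda/2,\lambda/2;2;1)=\frac{\Gamma(2-\lambda)}{\Gamma(2-\lambda/2)^2},\qquad0\le\lambda<2.$$

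The supremum of $\xi$ over an arc is at most $-\ln(1-|Z|)$, with equality when $Z/|Z|$ lies in that arc. Its tail is therefore of order $e^{-r}$, and $\gamma(w)=\bar\gamma(w)=1$.

Since $\Lambda(1)=\ln(4/\pi)$ and $\Lambda'(1)=2-2\ln2$, Theorem 1 yields

$$\lim_{n\to\infty}\frac1n\ln P\Big\{\min_{|w|=1}\prod_{i=1}^n|w-Z_i|\le e^{-ny}\Big\}=-y+\ln\frac4\pi,\qquad y\ge2-2\ln2. \tag{3.2}$$

The one-point rate is asymptotic to $2y$ as $y\to\infty$. So the one-point formula can fail for a field with analytic samples. There is no conflict with Section 4: the increments have no exponential moment of order $2$, so $\rho_1\ge1/2$ for any two distinct points.

## 4. Sharpness of the entropy condition

Let $(T,\rho)$ be a compact metric space with closed balls $B(t,r)$. For a probability measure $\mu$ put

$$\Phi_\mu(t)=\int_0^\infty\ln\frac1{\mu(B(t,r))}\,dr,\qquad M=\sup_F\ \inf_\mu\ \max_{t\in F}\Phi_\mu(t).$$

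Here $F$ runs over the finite subsets of $T$, and $\mu$ over the probability measures on $F$. Finiteness of $M$ is the majorizing measure condition for exponential increments. It follows from the finiteness of the entropy integral of $(T,\rho)$; see [12], Chapter 11.

**Theorem 2.** (i) If $M<\infty$, then every centered continuous field on $T$ with $\rho_1\le\rho$ satisfies the one-point formula at all $y>0$.

(ii) If $M=\infty$, then there is a symmetric continuous field on $T$ which satisfies $\rho_1\le\rho$ and Cramér's condition (1.3), has $\Lambda_t(\lambda)\le\lambda^2/2$ for all $t$ and $\lambda$, and for which

$$\limsup_{n\to\infty}\frac1n\ln P_n(y)\ge-y,\qquad\liminf_{n\to\infty}\frac1n\ln P_n(y)\le-\frac{y^2}2,\qquad y>0. \tag{4.1}$$

For this field the limit does not exist at any $y>2$.

**Remark 3.** By (i), the assumptions of [10] give the one-point formula at every fixed level. No weaker bound on the entropy does so, even together with continuity and (1.3).

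Indeed, let $H\ge0$ be a finite nonincreasing function on $(0,1)$ with $\int_0^1H=\infty$. Take $T=\prod_k\{1,\dots,N_k\}$, where $N_1\cdots N_k$ is the largest power of two not exceeding $e^{H(2^{-k})}$. Let $\rho(s,t)=2^{-k}$ if $s$ and $t$ first differ at the coordinate $k$. The entropy of $T$ is at most $H$, and its integral diverges.

Let $F$ consist of the sequences equal to $1$ after the coordinate $K$. For $r\ge2^{-K-1}$ the balls of radius $r$ divide $F$ into equal parts. By Jensen's inequality, the average of $\ln(1/\mu(B(t,r)))$ over $t\in F$ is at least the entropy of $T$ at $r$. Hence $M=\infty$, and (ii) applies.

**Proof of Theorem 2.** For part (i), which could also be deduced from [2], we use the standard averaging argument for majorizing measures.

**Lemma 2.** Let $\xi$ be continuous with $\rho_1\le\rho$, and let $V\subset T$ have diameter at most $D>0$. Then

$$E\exp\Big\{\frac1{12D}\sup_{s,t\in V}|\xi(s)-\xi(t)|\Big\}\le2e^{4M/D}. \tag{4.2}$$

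**Proof.** By monotone convergence, we may assume that $V$ is finite. Let $\mu$ be a probability measure on $V$ with positive masses. With the convention $0/0=0$, put

$$Y=\iint\exp\Big\{\frac{|\xi(u)-\xi(v)|}{2\rho(u,v)}\Big\}\,d\mu(u)\,d\mu(v).$$

The definition of $\rho_1$ gives $EY\le2$.

Let $r_k=2^{-k}D$, and let $a_k(t)$ be the $\mu$-average of $\xi$ over $B(t,r_k)$. Then $a_0(t)$ does not depend on $t\in V$, and $a_k(t)=\xi(t)$ for large $k$. By Jensen's inequality,

$$|a_{k+1}(t)-a_k(t)|\le3r_k\ln\frac Y{\mu(B(t,r_{k+1}))^2}.$$

Summation gives $|\xi(t)-a_0|\le6D\ln Y+24\Phi_\mu(t)$. Optimizing over $\mu$ proves the lemma.

Now let $M<\infty$. Lemma 2 shows that $E\|\xi\|<\infty$, so (2.2) holds. Since $d\le\rho$, the set $\bar T$ is the image of $T$ in $L_1$.

Fix $t\in T$ and $D>0$. The compact set $\{s:d(s,t)=0\}$ is covered by finitely many open $\rho$-balls $V_j$ of radius $D/2$ centered in this set. By compactness, these balls also cover $U(t,\delta)$ for small $\delta$. Hence, almost surely,

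$$\zeta_{t,\delta}\le\xi(t)+\max_j\sup_{u,v\in V_j}|\xi(u)-\xi(v)|.$$

Suppose $\Lambda_t(\lambda')<\infty$ with $\lambda'>0$. By (4.2) and Hölder's inequality, $Ee^{\lambda\zeta_{t,\delta}}<\infty$ for $1/\lambda=1/\lambda'+12D$. Letting $D\to0$, we get $\gamma(t)\ge\lambda'$. Thus $I_t=\Lambda_t^*$ for all $t$, and Corollary 1 gives (i).

For part (ii) we need fields with a high peak which the one-point distributions do not detect. The construction is modelled on the processes of Talagrand [16]. Equalizing measures of the kind used below appear in [5].

**Lemma 3.** Let $M=\infty$ and $r>0$. There is a continuous field $W\ge0$ with finitely many possible samples such that $\sup_TW=r$ and, for all $s,t\in T$, all $\lambda$ and all $k\ge2$,

$$E\cosh(\lambda W(t))\le e^{\lambda^2/2},\qquad E|W(s)-W(t)|^k\le\tfrac12k!\,\rho(s,t)^k. \tag{4.3}$$

**Proof.** Let $F$ be finite with at least two points. In the simplex of probability measures on $F$, consider the closed sets

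$$A_t=\{\mu:\Phi_\mu(t)=\min_{s\in F}\Phi_\mu(s)\},\qquad t\in F.$$

For $s\in F$, the value $\Phi_\mu(s)$ is infinite exactly when $\mu(\{s\})=0$. So each face of the simplex is covered by the sets $A_t$ indexed by its vertices. By the Knaster–Kuratowski–Mazurkiewicz lemma, all the $A_t$ have a common point $\mu$. Thus $\Phi_\mu$ equals a finite constant $\Phi$ on $F$. Since $M=\infty$, this constant can be made arbitrarily large by the choice of $F$.

Let $\omega$ be a random point with distribution $\mu$, and put

$$V(t)=\int_{\rho(\omega,t)}^\infty\ln\frac1{\mu(B(\omega,2u))}\,du,\qquad \eta_t=\ln\frac1{\mu(B(t,\rho(t,\omega)))}.$$

The samples of $V$ are continuous, and $\sup V=V(\omega)=\Phi/2$. Moreover $P\{\eta_t>x\}\le e^{-x}$, so $E\eta_t^k\le k!$.

For $u\ge\rho(\omega,t)$ we have $B(\omega,2u)\supset B(t,\rho(t,\omega))$, so the integrand is at most $\eta_t$. With $D$ the diameter of $T$, it follows that

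$$V(t)\le D\eta_t,\qquad|V(s)-V(t)|\le\rho(s,t)\max(\eta_s,\eta_t).$$

Put $W=cV$ with $c=2r/\Phi$, and take $\Phi$ so large that $c\le1/2$ and $crD\le1$. Then

$$E|W(s)-W(t)|^k\le2c^kk!\,\rho(s,t)^k,$$

which gives the second inequality in (4.3). Also $W^2(t)\le rcD\eta_t\le\eta_t$. Hence $EW^{2k}(t)\le k!\le(2k-1)!!$, which gives the first. The lemma is proved.

We now choose integers $1=r_1<r_2<\dots$ and $n_k$ inductively. Let $W_k$ be the field of Lemma 3 for $r=r_k$. Choose a finite set $T_k$ with the following property: for each $t\in T$ there is a $t'\in T_k$ such that all possible samples of $W_1,\dots,W_k$ differ at $t$ and $t'$ by at most $1/k$. Take $n_k\ge k(1+\ln|T_k|)$, and then $r_{k+1}>\max(r_k,kn_k)$.

Let $P\{K=k\}=e^{-r_k}$ for $k\ge1$, with the remaining mass at $K=0$. Put $W_0=0$ and $\xi=\nu W_K$, where the sign $\nu$, the index $K$ and the fields $W_k$ are independent. By (4.3), $\rho_1\le\rho$ and $\Lambda_t(\lambda)\le\lambda^2/2$.

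Further, $Ee^{\lambda\|\xi\|}<\infty$ for $\lambda<1$, while $E\exp\{\sup\xi\}=\infty$. Thus $\gamma_*=1$. Since $\Lambda_t\ge0$, (2.7) gives $I(y)\le y$. The first inequality in (4.1) now follows from Theorem 1.

For the second, note that $P\{K>k\}\le2e^{-kn_k}$. If none of the $n$ samples has $K>k$, then $\sup_TX_n\le\max_{T_k}X_n+n/k$. Therefore, for $k>1/y$,

$$P_{n_k}(y)\le|T_k|\exp\{-n_k(y-1/k)^2/2\}+2n_ke^{-kn_k}.$$

This completes the proof of Theorem 2.

## 5. Deviation probability in Banach spaces

When the limit does not exist, Theorem 1 describes only the sample sizes for which a deviation is most likely. We now ask how many samples in (1.4) are needed to describe $P_n$ for all $n$.

Let $\xi$ be a centered random vector in a separable Banach space $B$. Let $T$ be a countable subset of the dual unit ball such that $\sup_{f\in T}f(x)=\|x\|$ for all $x$. With $\xi(f)=f(\xi)$ we have $P_n(y)=P\{\|X_n\|\ge ny\}$.

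Recall that $B$ has *type* $p\in(1,2]$ with constant $\tau$ if, for all finite families $x_i\in B$,

$$E\Big\|\sum_i\nu_ix_i\Big\|\le\tau\Big(\sum_i\|x_i\|^p\Big)^{1/p}.$$

**Theorem 3.** (i) Let $B$ have type $p>1$ with constant $\tau$. Let $\epsilon>0$, $\max(\epsilon,E\|\xi\|)\le L<\infty$, and let the integer $m\ge1$ satisfy $m^{1-1/p}\ge\tau(16L/\epsilon)^2$. Then for all $n>m$ and $y>\epsilon$

$$P_n(y)\le2\binom nm q_{n,m}(y-\epsilon)+P\Big\{\sum_{i=1}^n\|\xi_i\|>Ln\Big\}. \tag{5.1}$$

In particular, under (1.3), for any $\epsilon,A>0$ there is an $m$ such that for all $n>m$ and $y>\epsilon$

$$q_{n,m}(y)\le P_n(y)\le2n^mq_{n,m}(y-\epsilon)+e^{-An}. \tag{5.2}$$

(ii) Let $B$ have no type $p>1$, and let $m_n=o(n)$ be a sequence of nonnegative integers. Then there are a symmetric $\xi$ satisfying (1.3) and a sequence $n_k\to\infty$ such that, for all $y>0$,

$$\liminf_{k\to\infty}\frac{\ln P_{n_k}(y)}{n_k}\ge-2y,\qquad\limsup_{k\to\infty}\frac{\ln q_{n_k,m_{n_k}}(y)}{n_k}\le-\frac{y^2}2. \tag{5.3}$$

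**Remark 4.** In case (ii), the upper bound in (5.2) fails for $y>4$, small $\epsilon$ and $A>2y$. It fails even with $m=m_n$ and with any factor $e^{o(n)}$ in place of $2n^m$. So there is no intermediate case: either a bounded number of samples always suffices, or no prescribed number $o(n)$ does.

**Proof of Theorem 3.** (i) We locate the direction of the deviation from a small random subsample, using Maurey's empirical method [15], and then replace this subsample by a fresh one.

If $\sum_i\|\xi_i\|\le Ln$, then all but the $m$ largest summands have norm at most $Ln/m$. By exchangeability, it suffices to prove that $P(C)\le2q_{n,m}(y-\epsilon)$, where

$$C=\Big\{\|X_n\|\ge ny,\ \ \sum_{i=1}^n\|\xi_i\|\le Ln,\ \ \max_{i>m}\|\xi_i\|\le Ln/m\Big\}.$$

Put $\alpha=\epsilon/(16L)$. For $m<i\le n$, let $\theta_i$ be Bernoulli variables with mean $\alpha$, and let $\xi_i'$ be new samples of $\xi$, all independent. Define

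$$Y=X_m+\frac1\alpha\sum_{i>m}\theta_i\xi_i,\qquad \tilde X=X_m+\sum_{i>m}\big((1-\theta_i)\xi_i+\theta_i\xi_i'\big).$$

Fix a sample $\xi_1,\dots,\xi_n$ in $C$, and let $E'$ denote expectation over the new variables. Symmetrize $\theta_i-\alpha$ with an independent copy of $\theta_i$. The type inequality then gives

$$E'\|Y-X_n\|\le\frac\tau\alpha\Big(\sum_{i>m}\|\xi_i\|^p\Big)^{1/p}\le\frac{\tau Ln}{\alpha\,m^{1-1/p}}\le\alpha Ln.$$

Also $E'\|\tilde X-X_n\|\le2\alpha Ln$. Since $4\alpha L=\epsilon/4$, Markov's inequality shows that, with conditional probability at least $1/2$,

$$2\|Y-X_n\|+\|\tilde X-X_n\|\le\epsilon n/2. \tag{5.4}$$

Let $f$ be the first element of $T$, in a fixed enumeration, with $f(Y)\ge\|Y\|-\epsilon n/2$. When (5.4) holds,

$$f(\tilde X)\ge\|X_n\|-\epsilon n/2-2\|Y-X_n\|-\|\tilde X-X_n\|\ge n(y-\epsilon).$$

Hence $P(C)\le2P\{f(\tilde X)\ge n(y-\epsilon)\}$.

Now condition on $\xi_1,\dots,\xi_m$, on all the $\theta_i$, and on those $\xi_i$ for which $\theta_i=1$. This determines $f$. The last $n-m$ summands of $\tilde X$ remain independent samples of $\xi$. So the conditional probability of $\{f(\tilde X)\ge n(y-\epsilon)\}$ equals

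$$G_{n-m}\big(f,\,n(y-\epsilon)-f(X_m)\big).$$

The expectation of this quantity is at most $q_{n,m}(y-\epsilon)$, which proves (5.1).

Under (1.3), the last term in (5.1) is at most $(e^{-\lambda L}Ee^{\lambda\|\xi\|})^n$. Taking $L$ large gives (5.2).

(ii) We use Pisier's theorem ([12], Chapter 9): if $B$ has no type $p>1$, then for every $N$ it contains unit vectors $e_1,\dots,e_N$ such that

$$\Big\|\sum_ja_je_j\Big\|\ge\frac12\sum_j|a_j|\quad\text{for all real }a_j. \tag{5.5}$$

Choose integers $r_k$ and $n_k$ inductively so that

$$r_1=1,\qquad (1+m_{n_k})\,r_k\le n_k/k,\qquad r_{k+1}>kn_k.$$

For each $k$, take a system (5.5) of $n_k^2r_k^2$ vectors and divide it into $n_k^2$ blocks of $r_k^2$ vectors. Choose a block uniformly at random. Let $W_k$ be $1/r_k$ times the sum of its vectors with independent random signs. Then

$$\|W_k\|\le r_k,\qquad Ee^{\lambda f(W_k)}\le e^{\lambda^2/2},\quad f\in T.$$

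As in Section 4, put $\xi=W_K$, where $P\{K=k\}=e^{-r_k}$ for $k\ge1$ and $W_0=0$. This vector is symmetric, satisfies (1.3), and has $\Lambda_f(\lambda)\le\lambda^2/2$.

Write $n=n_k$, $m=m_{n_k}$ and $l=\lceil2yn/r_k\rceil$. For large $k$ we have $l\le n$. With probability at least $\frac12e^{-lr_k}$, the first $l$ samples have $K=k$ and use distinct blocks. In that case (5.5) gives $\|X_l\|\ge lr_k/2\ge ny$.

Since $X_n-X_l$ is symmetric and independent of $X_l$, we have $\|X_n\|\ge\|X_l\|$ with conditional probability at least $1/2$. Thus

$$P_n(y)\ge\tfrac14e^{-2yn-r_k}.$$

As $r_k/n_k\to0$, the first inequality in (5.3) follows.

On the other hand, outside an event of probability at most $2ne^{-kn}$, the first $m$ samples all have $K\le k$. Then $\|X_m\|\le mr_k\le n/k$. The bound on $\Lambda_f$ gives, for $k>1/y$,

$$q_{n,m}(y)\le\exp\{-n(y-1/k)^2/2\}+2ne^{-kn}.$$

This proves the second inequality in (5.3) and completes the proof of Theorem 3.

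## 6. Conclusions

For a centered field with integrable supremum that obeys the uniform law of large numbers, the best exponent in a bound for the deviation probability at a fixed level is given by (2.4). Besides the one-point distributions, it depends only on the local exponents of a single sample.

For continuous fields with dominated increments on a compact space, the local exponents always drop out exactly when the majorizing measure condition holds. Among bounds on the entropy, (1.2) is the precise condition for this.

Under Cramér's condition the deviation probabilities may oscillate on the exponential scale. A bounded number of summands always describes them, in the sense of (5.2), exactly in the Banach spaces of type $p>1$. We do not obtain a formula for the lower limit for general fields.
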